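# Exact Sampling, Dominating Processes and Tail Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X$ and $Y$ be stationary regenerative processes in discrete time whose cycle lengths $\tau$ and $\tau'$ are aperiodic and have finite means. We ask when the path of $X$ can be sampled exactly by a time-homogeneous rule that reads an almost surely finite two-sided window of $k$ independent copies of $Y$ and of iid noise. Let $\gamma$ be the upper limit of the ratio of $P(\tau>n)/E\tau$ to $P(\tau'>n)/E\tau'$. With no regularity assumption on the tails, we prove three things: 1) Any $k>\gamma+1$ suffices, 2) A tail bound is necessary and sufficient for some finite $k$ to suffice, and tails determine the least $k$ within a factor of three, and 3) One copy can fail even if $\gamma=0$. When $\tau'$ is strongly subexponential, $k>\gamma$ is sufficient and $k\ge\gamma$ is necessary. We also give conditions under which the rule needs only simulated cycles of $X$, or needs no noise.

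## 1 Introduction

Let $X$ be an aperiodic, positive recurrent Harris chain on a Polish space with a one-step minorization. That is, for some set $C$:

1. The chain reaches $C$ almost surely from every state, and

2. $P(x,\cdot)\ge\lambda v(\cdot)$ for all $x\in C$, where $\lambda>0$ and $v$ is a probability measure.

The splitting of Nummelin (1978) cuts such a chain into iid cycles, and this is all that we shall use. By a *regenerative process* we mean a stationary process $(X_n:n\in\mathbb Z)$ made of iid cycles, except that the cycle covering the origin is length-biased. The set $\mathcal R$ of first sites of cycles is recorded in the state. For a Harris chain this costs nothing, since regenerations can be imputed from consecutive states and independent uniforms. Unless we say otherwise, the cycle length $\tau$ is aperiodic and has finite mean $\mu$. Put

$$f_n=P(\tau=n),\qquad r_n=P(\tau>n),\qquad e_n=r_n/\mu,\qquad u_n=P(n\in\mathcal R\mid 0\in\mathcal R).$$

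Thus $e$ is the equilibrium distribution of $\tau$. Primes denote the same quantities for a second regenerative process $Y$. Sequences vanish at negative indices, $*$ denotes convolution, and $x(z)=\sum x_nz^n$.

Building on Asmussen, Glynn and Thorisson (1992), Blanchet and Meng (2005) showed that one exact draw of $X_0$ can be obtained from a known summable envelope

$$r_n\le c\,r'_n. \tag{1}$$

They propose an age from $e'$ and accept it by means of a Bernoulli factory; see also Flegal and Herbei (2012). Their method does not need geometric ergodicity. In contrast, coupling from the past (CFTP; Propp and Wilson (1996)) needs uniform ergodicity (Foss and Tweedie (1998)). Dominated CFTP, which brings in an auxiliary stationary process, covers geometrically ergodic chains (Kendall (2004)) and the tame chains of Connor and Kendall (2007).

A time-homogeneous CFTP scheme gives more than one draw. The same rule can be applied at every time, and the answers fit together into a stationary path. This is the property we study.

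Let $U=(U_n)$ be iid uniform variables independent of $Y$. We say that $Y$ **drives** $X$ if there is a measurable, shift-commuting map $\varphi$ such that $\varphi(Y,U)$ has the law of $X$, and $\varphi(Y,U)_0$ is determined by $(Y_n,U_n:|n|\le R)$ for an almost surely finite stopping radius $R$. In the language of ergodic theory, $X$ is a finitary factor of $(Y,U)$. A uniform variable can be split into several independent ones, so the relation is transitive.

Write $Y^k$ for $k$ independent copies of $Y$, and set

$$\gamma=\gamma(X|Y)=\inf\{c: e_n\le c\,e'_n\text{ for all large }n\}.$$

This is the asymptotic rejection constant for sampling $e$ from proposals with law $e'$. Our results show that it also counts copies of the dominating process.

i) $Y^k$ drives $X$ whenever $k>\gamma+1$ (Theorem 7). No regularity of either tail is needed.

ii) Conversely, if $Y^k$ drives $X$, then a bound of the form (1) holds, with the envelope given by an explicit renewal process built from $Y^k$. This characterizes the processes driven by finitely many copies of $Y$ (Theorem 8).

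iii) If $\tau'$ is strongly subexponential, the threshold is at $k=\gamma$ (Theorem 10). In general, one copy can fail although $\gamma=0$ (Proposition 4).

iv) Given (1), the law of $\tau'$ and a positive lower bound for $P(\tau=1)$, any $k>c\mu'+1$ copies drive $X$ by a rule that uses only simulated cycles of $X$ (Theorem 11).

v) For countable alphabets and finite entropies with $h(X)<k\,h(Y)$, the noise in i) and iii) can be removed (Theorem 13).

The closest earlier results concern exponential tails. Akcoglu, del Junco and Rahe (1979) proved the finitary factor theorem for finite chains. By work of Smorodinsky and Rudolph (1982), a mixing countable chain of finite entropy is finitarily isomorphic to an iid process exactly when its return times have exponential tails; see Serafin (2006) and Spinka (2025). Angel and Spinka (2021) showed directly that a renewal process is a finitary factor of an iid process exactly when it is aperiodic with exponential tails. Their existence statement is the case of i) in which $Y$ is iid. Spinka (2019) treats continuous time.

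We borrow two ideas from this literature: filling the gaps of a sparse renewal process, and forcing a regeneration by a cylinder event. Our stopping rule is the Skorokhod embedding of Rost (1971), whose form for regenerative sets is due to Bertoin (1997). The main new steps are Proposition 5 and Lemma 6, which establish the positivity required by that embedding without any asymptotic analysis.

Our rules look ahead in $Y$ as well as back, so we do not address the existence of the co-adapted schemes of Connor and Kendall. Also, our algorithm terminates almost surely, but its mean running time is infinite.

Section 2 describes the algorithm and the obstructions. Section 3 gives the tail conditions under which the algorithm applies, and Section 4 removes the noise.

## 2 A Regeneration Algorithm on a Given Clock

A *clock* is a stationary renewal process whose gap $\sigma$ has finite mean. Put $g_n=P(\sigma=n)$ and $\rho_n=P(\sigma>n)$. We would like $X$ to regenerate at every epoch of the clock. Define

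$$H_n=u_n-\sum_{j=1}^ng_ju_{n-j}.$$

Then $H(z)(1-f(z))=1-g(z)$. Hence $H_0=1$ and

$$H_n+g_n=\sum_{s<n}H_sf_{n-s}\quad(n\ge1),\qquad \rho=H*r. \tag{2}$$

Suppose that $H\ge0$. A *stopped run* lays independent cycles end to end from time $0$. At a regeneration at time $n\ge 1$ it stops with probability

$$p_n=g_n/(g_n+H_n),$$

where $p_n=0$ if $g_n=0$.

**Algorithm 1** (to produce $X_t$)

STEP 1 Find the consecutive clock epochs $s\le t<s'$.

STEP 2 With $U_s$ as the seed, generate independent stopped runs until one has length $s'-s$. Place that run on $[s,s')$ and return its value at $t$.

**Proposition 1** *If $H\ge0$ and $U$ is independent of the clock, the output of Algorithm 1 has the law of $X$. In particular, the clock drives $X$.*

**Proof.** By (2) and induction, a stopped run reaches a regeneration at time $n\ge1$ with probability $H_n+g_n$ and stops there with probability $g_n$. Its length therefore has law $g$. So the output is the stationary concatenation of iid stopped runs.

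This stationary process is the limit of the Cesàro averages of the shifts of a one-sided concatenation. Each run ends at a stopping time of its cycles, so the one-sided concatenation is a sequence of iid cycles of $X$. The limit is therefore $X$. ■

We next describe the clocks that can be read from $Y^k$. Let $W$ be a second independent sequence of iid uniforms. The process $Z=(Y^k,U,W)$ regenerates when all $k$ copies do, and its renewal sequence is $(u'_n)^k$.

A *pattern* of length $b$ is an event of positive probability of the following form: $Z$ regenerates at $0$ and at $b$, the cycles in between belong to a prescribed set, and

$$W_0,\dots,W_{b-2}>\varepsilon\ge W_{b-1} \tag{3}$$

for a fixed $\varepsilon\in(0,1)$. Let $\delta$ be its probability given a regeneration at $0$. Declare $t$ an epoch if the pattern occurs on $[t-b,t)$.

By (3), two occurrences cannot overlap. The epochs therefore cut $Z$ into iid blocks. They form an aperiodic clock with renewal sequence

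$$\delta\,(u'_{n-b})^k,\qquad n\ge1. \tag{4}$$

We call this a *$k$-clock of $Y$*. It is driven by $Y^k$. An epoch at $n$ requires $W_{n-1}\le\varepsilon$, so

$$\rho_n\ge(1-\varepsilon)\rho_{n-1},\qquad n\ge 1. \tag{5}$$

The next two results show that every rule has such a clock hidden in it.

**Lemma 2** *If a clock $B$ is jointly stationary with $X$ and $B\subset\mathcal R$, then $\gamma(X|B)\le1$.*

**Proof.** We may assume that $\tau$ is unbounded. Call a cycle of $X$ long if its length exceeds $n$. Long cycles have intensity $e_n$, and each lies inside a gap of $B$. Fix $m\ge1$ and count them in three groups.

Those that are the first long cycle in their gap have intensity at most $\rho_n/E\sigma$. Those that start within $m$ sites of the start of an earlier long cycle have intensity at most $m\,e_nr_n$. A gap of length $l$ contains at most $l/m$ of the remaining ones, and none if $l\le m$. Therefore

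$$e_n\le\frac{\rho_n}{E\sigma}+m\,r_ne_n+\frac{E(\sigma;\sigma>m)}{m\,E\sigma}.$$

Take $m=\lfloor\eta/r_n\rfloor$. The second term is at most $\eta e_n$ and the third is $o(e_n)$. Since $\eta>0$ is arbitrary, the lemma follows. ■

**Proposition 3** *If $Y^k$ drives $X$, then $\mathcal R$ contains a translate of some $k$-clock $B$ of $Y$. Consequently $\gamma(X|B)\le1$.*

**Proof.** Let the rule use $(Y^k,U)$ and ignore $W$. There is an event $A$ of positive probability, depending on a window $[-m,m]$, on which $0\in\mathcal R$. Choose $i\ge m$ and $b>i+m$ so that, with positive probability, $A$ occurs and $Z$ regenerates at $-i$ and at $b-i$.

Shift this event by $i$ and impose (3). The result is a pattern, and each of its epochs $t$ forces $t-b+i\in\mathcal R$. Now apply Lemma 2. ■

One might hope that a single copy of $Y$ drives every process with a much lighter tail. This is false.

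**Proposition 4** *There are aperiodic renewal processes $X$ and $Y$ with finite means such that $\gamma(X|Y)=0$ and $Y$ does not drive $X$.*

**Proof.** Let $a_1=10$ and $a_{j+1}=a_j^{10}$. Put

$$P(\tau=8a_j)=a_j^{-1.2},\qquad P(\tau'=12a_j)=a_j^{-1.1},$$

with the remaining mass at $1$ in both cases. The means are finite and $r_n/r'_n\to0$. Suppose that $Y$ drives $X$. Let $B\subset\mathcal R$ be the translated clock of Proposition 3, and write $a=a_j$.

Consider the event that cycles of $X$ of length $8a$ start in each of $[0,a)$, $[9a,10a)$ and $[18a,19a)$. Since $\inf_n u_n>0$, its probability is at least a constant times $a^3a^{-3.6}=a^{-0.6}$. On this event $B$ avoids $[a,8a)$, $[10a,17a)$ and $[19a,26a)$. The gap of $B$ covering the site $10a$ then has length in

$$(7a,11a)\cup(16a,\infty). \tag{6}$$

We now bound the probability of (6) from the side of $Y$. By stationarity we may use the gap of the untranslated clock that covers the origin. Let $J=a^{0.1}=a_{j-1}$, and consider the cycle of $Y$ covering the origin together with $J$ cycles on each side.

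For some fixed $q$, disjoint groups of $q$ cycles on either side form the pattern independently and with a fixed positive probability. Hence the gap lies within our $2J+1$ cycles, except with probability exponentially small in $J$. One of these cycles is longer than $12a$ with probability $O(a_{j+1}^{-0.1})=O(a^{-1})$. Two of them have length $12a$ with probability $O(Ja\cdot a^{-2.2})=O(a^{-1.1})$.

Outside these events the gap length is within $12J(2J+1)=o(a)$ of either $0$ or $12a$. Thus (6) has probability $O(a^{-1})$, a contradiction for large $j$. ■

The obstruction is that long cycles of one copy of $Y$ cannot overlap. Long cycles of different copies can, and the next section takes advantage of this.

## 3 Tail Conditions

We must find a clock for which $H\ge0$. The first result reduces this problem to an inequality between nonnegative sequences. It asks that the clock ring rarely, and that long cycles of $X$ cannot account for all of the event that it has not yet rung.

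**Proposition 5** *Let $\kappa\in(0,1)$. For every sufficiently large $M$ there are $K$ and $\varepsilon>0$ with the following property. Suppose that a clock satisfies $\rho_K=1$, inequality (5), and*

$$\sum_{j>M}e_j\rho_{n-j}\le\kappa\rho_n\qquad\text{for all }n. \tag{7}$$

*Then $H_n=u_n$ for $n\le K$, and $H_n\ge(1-\kappa)\rho_n/(2\mu)$ for $n>K$.*

*The choices can be made uniformly over any class of processes in which $\mu$ is bounded and the limits $u_n\to1/\mu$ and $nr_n\to0$ are uniform.*

**Proof.** Choose $\eta\in(0,1)$ so small that, with $\theta=1+\eta$,

$$(1-\eta)(1-\theta^3\kappa-2\theta\eta)-\eta\ge(1-\kappa)/2. \tag{8}$$

Choose $K_0$ such that $|\mu u_i-1|\le\eta$ for $i\ge K_0$. Let $M$ be large enough that

$$K_0\mu^2/M\le\eta,\qquad(2M+1)r_{2M}\le\eta.$$

Put $K=2M+K_0$, and choose $\varepsilon$ with $(1-\varepsilon)^{-K}\le1+\eta/\mu$. On nonnegative indices, $\rho$ then changes by a factor of at most $1+\eta/\mu\le\theta$ over $K$ steps.

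If $2M<j\le t$ and $j-M\le i<j$, then $i>M$ and $\rho_{t-j}\le\theta\rho_{t-i}$. Average over these $M$ values of $i$. Using $\sum_{j>i}f_j=r_i$ for the first bound below, $r_j\le r_i$ for the second, and then (7), we get

$$\sum_{j>2M}f_j\rho_{t-j}\le\frac{\theta\mu}{M}\rho_t,\qquad \max_{j>2M}\,r_j\rho_{t-j}\le\frac{\theta\mu}{M}\rho_t. \tag{9}$$

Since $g_n=0$ for $n\le K$, we have $H_n=u_n$ there. We prove by induction that

$$(1-\kappa)\rho_n/2\le\mu H_n\le\theta^3\rho_n,\qquad n>K. \tag{10}$$

The upper bound also holds for $K_0\le n\le K$.

Fix $n>K$ and assume (10) at the earlier indices. Then $0\le H_s\le\rho_s$ for $s<n$, because $\rho=H*r$ and $r_0=1$. Put $m=n-K$, and for $t>m$ let

$$I_t=\sum_{s\le m}H_sf_{t-s}.$$

Solving the renewal equation (2) from time $m$ onward gives

$$H_n=\sum_{t=m+1}^n(I_t-g_t)u_{n-t},\qquad \sum_{t>m}I_t=\rho_m. \tag{11}$$

For $t\le m+2M$ we have $n-t\ge K_0$. For each of the other $K_0$ values of $t$ in the first sum, (9) gives $I_t\le\theta\mu\rho_m/M$. Hence

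$$\mu H_n\le(\theta+\theta\eta)\rho_m=\theta^2\rho_m\le\theta^3\rho_n.$$

For the lower bound, consider

$$\sum_{t>m+2M}I_t=\sum_{j=0}^mH_{m-j}\,r_{j+2M}.$$

The terms with $j\le2M$ total at most $\theta\eta\rho_m$. Those with $j>2M$ and $m-j\ge K_0$ total at most $\theta^3\kappa\rho_m$, by the upper bound in (10) and by (7). The remaining terms number at most $K_0$, and by (9) they total at most $\theta\eta\rho_m$.

Finally, $\sum_{t=m+1}^ng_t=\rho_m-\rho_n\le\eta\rho_n/\mu$. Substituting these bounds in (11),

$$\mu H_n\ge(1-\eta)(1-\theta^3\kappa-2\theta\eta)\rho_m-\eta\rho_n.$$

Since $\rho_m\ge\rho_n$, inequality (8) completes the induction. The uniformity is clear from the way the constants were chosen. ■

We now verify (7) for the simplest $k$-clocks. The *standard clock* uses the pattern that consists only of (3) and of regenerations of all $k$ copies at $0$ and $b$, where $u'_b>0$. It is independent of $U$, and $\sigma\ge b$. Split $r'=\ell+d$, where

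$$\ell_j=r'_j1(j\le M),\qquad d_j=r'_j1(j>M),$$

and put $x_M=1/k+\sum_{j>M}r'_j$.

**Lemma 6** *For a standard $k$-clock the following hold.*

*a) If $x_M<1$, then*
$$d*\rho\le\frac{x_M}{1-x_M}\,\mu'(1-\varepsilon)^{-M}\rho.$$

*b) If $d*d\le\alpha r'$, then*
$$d*\rho\le\big(x_M\,\mu'(1-\varepsilon)^{-M}+\alpha\big)\rho.$$

**Proof.** Start all copies with a regeneration at $0$, and let $\sigma$ be the first positive epoch. Put

$$L_t=P(\sigma>t,\text{ copy 1 regenerates at }t).$$

The clock cannot ring strictly inside a cycle of copy 1. So $L_{n-j}r'_j$ is the probability that $\sigma>n$ and that copy 1 has age $j$ at time $n$. In particular $\rho=L*r'$. We claim that

$$d*L\le x_M\,\rho. \tag{12}$$

Fix $n$. Let $t_i$ be the last time in $[1,n]$ at which all requirements for an epoch are met, except possibly those on copy $i$. Put $t_i=0$ if there is no such time. Let $S_i$ be the first regeneration of copy $i$ at or after $t_i$.

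If $i\ne l$ and $t_i\le t_l$, then copy $i$ regenerates at $t_l$, so $S_i\le n$. The events $\{S_i>n\}$ are therefore disjoint. By symmetry,

$$P(\sigma>n,\ S_1>n)\le\rho_n/k.$$

Now condition on $W$ and on the other copies, which fixes $t_1$. Then $S_1$ is a stopping time for copy 1, and $\{\sigma>n\}$ is determined by its cycles before $S_1$. On $\{\sigma>n,\ S_1\le n\}$, the conditional probability that copy 1 has age above $M$ at time $n$ is therefore

$$\sum_{j>M}u'_{n-S_1-j}\,r'_j\le\sum_{j>M}r'_j.$$

This proves (12).

By (5), $\ell*\rho\le\mu'(1-\varepsilon)^{-M}\rho$. Together with (12), this gives

$$d*\ell*L\le x_M\,\mu'(1-\varepsilon)^{-M}\rho.$$

For a), use $\ell*L=\rho-d*L\ge(1-x_M)\rho$. For b), write $d*\rho=d*\ell*L+d*d*L$ and note that $d*d*L\le\alpha\, r'*L=\alpha\rho$. ■

We can now prove the main result.

**Theorem 7** *Let $X$ and $Y$ be regenerative processes with aperiodic cycle lengths of finite mean. If $k>\gamma(X|Y)+1$, then $Y^k$ drives $X$.*

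**Proof.** Choose $c>\gamma$ and $\kappa$ with $c/(k-1)<\kappa<1$. As $M\to\infty$,

$$x_M/(1-x_M)\to1/(k-1).$$

Take $M$ so large that Proposition 5 applies, $e_j\le c\,e'_j$ for $j>M$, and $0<c\,x_M/(1-x_M)<\kappa$. Let $K$ be given by that proposition, and take a standard $k$-clock with $b>K$.

For every sufficiently small $\varepsilon$, Lemma 6 a) gives (7), and Proposition 5 gives $H\ge0$. Now apply Proposition 1. ■

In particular, the pair in Proposition 4 needs exactly two copies. Combining Theorem 7 with Proposition 3 gives a necessary and sufficient condition.

**Theorem 8** *For $X$ and $Y$ as in Theorem 7, the following are equivalent.*

*a) Finitely many independent copies of $Y$ drive $X$.*

*b) For some $k$, some $k$-clock of $Y$ and some $c<\infty$, we have $P(\tau>n)\le c\,P(\sigma>n)$ for all $n$.*

*In that case, let $k_*$ be the least $k$ for which some $k$-clock $B$ has $\gamma(X|B)\le1$. The least number of copies of $Y$ that drive $X$ lies between $k_*$ and $3k_*$.*

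**Proof.** Proposition 3 gives the lower bound $k_*$. It also shows that a) implies b), since $\rho_n>0$ for all $n$ by (5).

If b) holds for a $k$-clock $B$, then $\gamma(X|B)<\infty$. By Theorem 7, $B^m$ drives $X$ for every $m>\gamma(X|B)+1$. Hence $Y^{km}$ drives $X$. When $\gamma(X|B)\le1$ we may take $m=3$. ■

By (4), both b) and $k_*$ depend only on the laws of $\tau$ and $\tau'$.

For the usual heavy tails we can say more. The law of $\tau'$ is *strongly subexponential* (Klüppelberg (1988)) if $r'_n>0$ for all $n$ and

$$r'_{n+1}/r'_n\to1,\qquad(r'*r')_n/r'_n\to2\mu'. \tag{13}$$

This covers regularly varying tails with finite mean, lognormal tails and heavy Weibull tails. Under (13), $(d*d)_n/r'_n\to2\sum_{j>M}r'_j$ for fixed $M$. Since $d*d$ decreases with $M$ and vanishes on $[0,2M]$, it follows that

$$\alpha_M:=\sup_n\,(d*d)_n/r'_n\to0\qquad\text{as }M\to\infty. \tag{14}$$

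We need a standard consequence of the theorem of Chover, Ney and Wainger (1973).

**Lemma 9** *Assume (13). If $x_n/r'_n\to c$ and $x(z)\neq0$ for $|z|\le1$, then the coefficients $y_n$ of $1/x(z)$ satisfy $y_n/r'_n\to-c/x(1)^2$.*

**Proof.** Write $\Lambda(x)=\lim x_n/r'_n$ when this limit exists and is finite. By (13) and (14),

$$\Lambda(x*y)=\Lambda(x)y(1)+\Lambda(y)x(1).$$

The cited theorem gives $\sum_jm^{*j}_n\sim m_n/(1-m(1))^2$ whenever $m\ge0$, $m(1)<1$ and $\Lambda(m)>0$. In other words, $\Lambda$ may be applied to $\sum_jm^{*j}$ term by term.

By Wiener's lemma, there is a polynomial $p$ such that the coefficients of $w(z)=1-p(z)x(z)$ have $\ell^1$ norm below $1/2$. Take $m=|w|+r'/(2\mu')$. Dominated convergence, with the convergent majorants $m^{*j}_n/r'_n$, shows that $\Lambda(y)$ exists for $y=p*\sum_jw^{*j}$. Its value follows from $\Lambda(x*y)=0$. ■

**Theorem 10** *Let $X$ and $Y$ be as in Theorem 7, and assume (13). Then $Y^k$ drives $X$ if $k>\gamma(X|Y)$, and does not drive $X$ if $k<\gamma(X|Y)$.*

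**Proof.** For the first assertion, repeat the proof of Theorem 7 with $c/k<\kappa<1$, using Lemma 6 b) and (14).

For the second, aperiodicity implies that $r'(z)=(1-f'(z))/(1-z)$ has no zero in the closed disc. Its reciprocal has coefficients $u'_n-u'_{n-1}$. Lemma 9 gives $u'_n-u'_{n-1}\sim-r'_n/\mu'^2$. For any $k$-clock, (4) yields

$$1/\rho(z)=1-z+\delta z^b(1-z)\sum_n(u'_n)^kz^n.$$

The coefficients on the right are asymptotic to $-\delta k\,\mu'^{-k-1}r'_n$. The function has no zero in the closed disc, since $\rho(z)$ is bounded there. Its value at $1$ is $1/E\sigma=\delta\mu'^{-k}$. A second application of Lemma 9 gives

$$\rho_n/E\sigma\sim k\,e'_n. \tag{15}$$

If $Y^k$ drives $X$, Proposition 3 now gives $\gamma(X|Y)\le k$. ■

**Remark** Under (13), if $\gamma$ is finite and not an integer, the least number of copies is exactly $\lceil\gamma\rceil$. We do not decide the case $k=\gamma$.

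If a drift condition shows that $E\tau^p<\infty$ for some $p>1$, then $r_n=o(n^{-p})$. So one renewal process, with $r'_n=(1+n)^{-p}$, drives every aperiodic regenerative process whose cycle length has a finite $p$-th moment.

So far the probabilities $p_n$ depend on the law of $\tau$, which is rarely computable. The three elements listed by Blanchet and Meng remove this difficulty: identifiable regenerations, a lower bound for the probability of regenerating in one step, and a tail bound.

**Theorem 11** *Fix $Y$ as in Theorem 7, constants $c\ge1$ and $\beta>0$, and an integer $k>c\mu'+1$. There is one standard $k$-clock for which Algorithm 1 is valid for every regenerative process $X$ satisfying (1) and $f_1\ge\beta$. The algorithm can be carried out from independent simulated cycles of $X$, with no further knowledge of $X$.*

**Proof.** In this class $\mu\le c\mu'$, $e_n\le c\mu'e'_n$, and $nr_n\to0$ uniformly. The sequences $r$ form a compact subset of the convolution algebra $\ell^1$, and each is invertible by Wiener's lemma. Their inverses $(u_n-u_{n-1})$ therefore also form a compact set. Hence $u_n\to1/\mu$ uniformly.

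The proof of Theorem 7 thus produces one clock for the whole class, with

$$h_n:=\frac{(1-\kappa)\rho_n}{2c\mu'}\le H_n\le\rho_n,\qquad n>K.$$

It remains to toss a $p_n$-coin when $g_n>0$, in which case $n>K$ and $\rho_n<1$. Simulate fresh cycles from time $0$, an independent gap $\sigma$, and a fair coin. On heads, report success if $n$ is a regeneration. On tails, report success if $n-\sigma$ is not a regeneration; negative times count as non-regenerations. The success probability is $x=(1+H_n)/2$.

This number lies in the known interval $[(1+h_n)/2,(1+\rho_n)/2]\subset(0,1)$. On that interval,

$$p_n=g_n/(g_n+2x-1)$$

is a known continuous function of $x$, bounded away from $0$ and $1$. By Keane and O'Brien (1994), any such function can be simulated with an almost surely finite number of $x$-coins. ■

The gap covering a given site has length $n$ with probability $ng_n/E\sigma$, and STEP 2 then takes $1/g_n$ runs on average. So the mean running time is infinite, as in Proposition 2 of Blanchet and Meng.

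## 4 Entropy Conditions

We finish by showing that the copies of $Y$ can supply the noise as well. All alphabets in this section are countable, and $h$ denotes entropy per site. By Abramov's formula, $h(X)$ is the entropy of a cycle divided by $\mu$. For a countable Markov chain we take the regenerations to be the visits to a fixed state.

We use the theorem that iid processes on countable alphabets with the same finite entropy are finitarily isomorphic (Keane and Smorodinsky (1979a), Rudolph (1982)). The next lemma is a form of the common-marker principle of Keane and Smorodinsky (1979b). We deduce it from that theorem by a bracket matching of the kind introduced by Meshalkin.

**Lemma 12** *Two regenerative processes on countable alphabets, with the same cycle-length law and the same finite entropy, are finitarily isomorphic.*

**Proof.** It suffices to give a finitary isomorphism between the two iid sequences of cycles that preserves the lengths $(\tau_i)$. Let $h_1(l)$ and $h_2(l)$ be the entropies of a cycle given that its length is $l$. These have the same finite mean under the law of $\tau$.

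Let $S$ be a two-sided walk with increments $S_i-S_{i-1}=h_1(\tau_i)-h_2(\tau_i)$. Either it is constant or it oscillates between $\pm\infty$ in both directions of time. Put $m_{ii}=\min(h_1(\tau_i),h_2(\tau_i))$ and

$$m_{ij}=\Big(\min_{i\le l<j}S_l-\max(S_{i-1},S_j)\Big)^+,\qquad i<j.$$

Thus $m_{ij}$ measures the levels crossed upward at step $i$ and next crossed downward at step $j$. Row $i$ sums to $h_1(\tau_i)$ and column $j$ sums to $h_2(\tau_j)$. Each row and each column has finitely many nonzero entries, and is determined by a finite stretch of the lengths.

For each $x\ge0$ fix a law $\nu_x$ on a finite set with entropy $x$. Define the type of $i$ to be $\tau_i$ together with $(m_{i,i+l}:l\ge0)$. There are countably many types. Almost surely, each type that occurs does so infinitely often in both directions.

Given the lengths, the cycles of the first process at the indices of one type are iid. Recode them finitarily and invertibly as iid vectors with law $\prod_l\nu_{m_{i,i+l}}$, which has the same entropy. Doing this for every type gives an array whose entries, given the lengths, are independent with laws $\nu_{m_{ij}}$.

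The same construction by columns recodes the second process as an array with the same law. Compose the first map with the inverse of the second. ■

**Theorem 13** *Let $X$ and $Y$ be as in Theorem 7, with countable alphabets and finite entropies. Suppose that $k>\gamma+1$, or that (13) holds and $k>\gamma$. If $h(X)<k\,h(Y)$, then $X$ is a finitary factor of $Y^k$.*

**Proof.** We first arrange that a cycle of $Y$ has positive entropy given its length. If it does not, then $h(Y)>0$ implies that two lengths $l_0\ne l_1$ occur. Cut $Y$ only after each consecutive pair of cycles with lengths $(l_0,l_1)$. Two different new cycles now have equal length: precede the pair by $l_0$ cycles of length $l_1$, or by $l_1$ cycles of length $l_0$.

The new renewal sequence has the form (4) with $k=1$. By Lemma 2, the recutting does not increase $\gamma$. By the computation leading to (15), it preserves (13).

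For small $\varepsilon$, Lemma 12 now makes $Y$ finitarily isomorphic to a pair $(Y^\circ,\xi)$. Here $Y^\circ$ is regenerative with the same cycle-length law, and $\xi$ is an independent iid Bernoulli$(\varepsilon)$ sequence. The entropies are matched by attaching labels to the cycles of $Y^\circ$.

Build the standard clock of Theorem 7 or Theorem 10 from $(Y^\circ,\xi)^k$, using the first copy of $\xi$ in place of the indicators $1(W_n\le\varepsilon)$. Cutting at its epochs shows that $Y^k$ is finitarily isomorphic to a regenerative process with cycle-length law $g$ and entropy $k\,h(Y)$.

The output of Algorithm 1, marked and cut at the clock epochs, also has cycle-length law $g$. The epochs have density at most $\varepsilon$, so its entropy is at most $h(X)+o(1)$ as $\varepsilon\to0$. Choose $\varepsilon$ so that this is below $k\,h(Y)$, and add independent labels to reach equality. Apply Lemma 12, and then erase the labels and the clock marks. ■
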